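# Approximating minimum size {1,2}-connected networks by monotone paths

Claude

*Autonomous unpublished manuscript*

## Abstract

In a {1,2}-connected network design problem, every pair of vertices of a simple unweighted graph requires either one or two disjoint paths, and a subgraph with fewest edges meeting these requirements is sought. Krysta showed that the vertex-disjoint version has a linear time 3/2-approximation algorithm. We give a short proof of this theorem by a different algorithm. It puts the vertices in a suitable *st*-order and greedily covers those of requirement two by monotone paths. The vertices at which the paths are started are pairwise non-adjacent, and each path costs at most one edge beyond a spanning tree. The same algorithm and bounds apply to the edge-disjoint version.

## 1 Introduction

A network often has some sites that must stay connected after a failure, while the others only have to be reachable. This note concerns the basic model of that situation, in which all links have the same cost.

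**Problem statement.** The input is a simple undirected graph with $n$ vertices and $m$ edges, together with a list of $q$ *demand pairs* of distinct vertices. These pairs have requirement 2, and all other pairs have requirement 1. A solution to {1,2}-VC is a connected spanning subgraph that joins each demand pair by two internally vertex-disjoint paths. In {1,2}-EC the two paths need only be edge-disjoint. The number of edges is to be minimized, and $\mathrm{opt}$ denotes the minimum. We assume throughout that a solution exists. Linear time means $O(n+m+q)$.

**Previous results for general cases.** With arbitrary edge weights, Jain [10] obtained a 2-approximation for all edge-connectivity requirements. Fleischer, Jain and Williamson [3] obtained the same factor for vertex-connectivity requirements in $\{0,1,2\}$.

**Unweighted low-connectivity problems.** If every pair is a demand pair, {1,2}-VC becomes the NP-hard problem of finding a smallest 2-connected spanning subgraph. Using depth-first search (DFS), Khuller and Vishkin [11] approximated it within 5/3, and Garg, Santosh and Singla [5] within 3/2. The factor 3/2 also follows from matchings [2], or from ear decompositions with fewest even ears (see [7]). These two methods do not give linear time. Later factors include 10/7 [7], 4/3 [1] and $9/7+\varepsilon$ [9].

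For requirements in $\{1,2\}$, Krysta [12, Theorem 1] gave a linear time 3/2-approximation by extending [5]; see also Krysta and Kumar [13]. This is the closest earlier work. The algorithm first builds a 2-connected subgraph, and then exchanges back edges and deletes tree edges. Its proof uses three structural lemmas from [5, 11], a lemma on chordal paths, and an induction with a case analysis showing that the changes preserve feasibility.

**Our contributions.** We reprove Krysta's theorem, including the running time, from textbook facts about blocks and DFS. The new algorithm never deletes or exchanges an edge, and feasibility can be read off a linear order of the vertices. What remains is to show that one greedy pass marks an independent set (Lemmas 5 and 6).

Several ingredients are borrowed. The reduction to blocks and the lower bound come from [12], and the bound goes back to [5]. The *st*-orders are due to Lempel, Even and Cederbaum [14]. Tarjan [16] computes one by giving signs to the vertices of a DFS tree, and we use this device with a different sign rule. Our rule limits how far an edge can reach in the tree, as the carvings of [11] do. Extracting disjoint paths from an *st*-order is an idea of Itai and Rodeh [8], and related orders are used to sparsify digraphs in [6].

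The path cover is motivated by the theorem of Gallai and Milgram [4] that a digraph with independence number $\alpha$ can be covered by at most $\alpha$ disjoint directed paths. We do not use that theorem. The point of this note is that, for the right *st*-order, greedy choice finds the paths we need.

**Organization of the paper.** Section 2 fixes notation, and Section 2.1 reduces both problems to a single block. Section 2.2 gives the algorithm and its analysis for {1,2}-VC. Section 2.3 treats {1,2}-EC, and Section 3 concludes.

## 2 Preliminaries

A graph is *2-connected* if it has at least three vertices and remains connected after the deletion of any one vertex. Any two of its vertices are then joined by two internally disjoint paths. The *blocks* of a connected graph are its maximal 2-connected subgraphs and its bridges. They can be found in linear time [15].

In a rooted tree $T$, we write $p(v)$ for the parent of $v$ and $T_v$ for the subtree rooted at $v$. We say that $u$ is *above* $v$ if it is a proper ancestor of $v$. The vertex set of the tree path from $v$ up to $u$ is written $[v,u]$, and a round bracket excludes the corresponding end. For a non-root vertex $v$ of a DFS tree, $\mathrm{low}(v)$ is the highest ancestor of $v$ that has a neighbour in $T_v$.

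**Proposition 1** ([15]). *A DFS tree of a 2-connected graph with any given root $s$, and all its values $\mathrm{low}(v)$, can be computed in linear time. Every edge of the graph joins a vertex to one of its ancestors. The root has exactly one child $t$, and $\mathrm{low}(v)$ is above $p(v)$ for all $v\ne s,t$.*

Suppose that the vertices of a graph are arranged from left to right. *Side $-$* of a vertex is its left and *side $+$* is its right. A path is *monotone* if it visits its vertices from left to right; a single vertex counts as such a path. The arrangement is an *$st$-order* if $s$ is first, $t$ is last, $st$ is an edge, and every other vertex has a neighbour on each side.

### 2.1 Decomposing into subproblems

Let $\mathcal B$ be the tree whose nodes are the vertices and the blocks of the input graph, with each block joined to the vertices it contains. Call $v$ a *terminal* of a block $B$ if the edge $vB$ lies on the path in $\mathcal B$ between the two vertices of some demand pair. Let $R_B$ be the set of terminals of $B$. For a spanning subgraph $F$, put $F_B=(V(B),E(F)\cap E(B))$.

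**Lemma 1.** *The following hold for both {1,2}-VC and {1,2}-EC.*

1. *If $F$ is a solution, then each $F_B$ is connected, and it joins every terminal of $B$ to another terminal by two edge-disjoint paths.*
2. *For each block $B$, let $H_B$ be a connected spanning subgraph of $B$. If $R_B\neq\emptyset$, suppose that $R_B$ lies in one 2-connected subgraph of $H_B$. Then $\bigcup_B H_B$ is a solution.*
3. *All the sets $R_B$ can be computed in linear time.*

*Proof.* A path between two vertices of a block stays in that block, so $F_B$ is connected. Consider a demand pair $x,y$, and let $x=v_0,B_1,v_1,\dots,B_l,v_l=y$ be its path in $\mathcal B$. The $x$–$y$ paths of the graph are exactly the concatenations of $v_{i-1}$–$v_i$ paths in $B_i$, for $i=1,\dots,l$. This gives (1), and it gives (2) for {1,2}-EC. For {1,2}-VC the existence of a solution forces $l=1$, so (2) holds there too.

For (3), root $\mathcal B$ and number it in preorder. An edge of $\mathcal B$ lies on the path of a demand pair exactly when some vertex in the subtree below it has a demand partner outside that subtree. The numbers in a subtree form an interval. It therefore suffices to compute, bottom-up, the smallest and largest number of a partner of a vertex in each subtree. ∎

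In a block without terminals we take a spanning tree. By Lemma 1(1), every other block has at least two terminals and contains a cycle, so it is 2-connected.

### 2.2 Application to {1,2}-VC

Fix a block $B$ with terminals, and write $R=R_B$ and $n_B=|V(B)|$. We use the lower bound of [12].

**Lemma 2.** *If $F$ is a solution to either problem and $I\subseteq R$ is an independent set, then $|E(F_B)|\ge\max(n_B,2|I|)$.*

*Proof.* By Lemma 1(1), $F_B$ is connected and contains a cycle, so it has at least $n_B$ edges. It also has at least two edges at each vertex of $I$, and no edge has both ends in $I$. ∎

Our aim is thus a subgraph as in Lemma 1(2) with at most $n_B-1+|I|$ edges, for some independent set $I\subseteq R$. The three phases below work inside $B$.

#### 2.2.1 The algorithm – phase 1: ordering the vertices

Compute a DFS tree $T$ of $B$, taking a non-terminal as the root $s$ if there is one. Let $t$ be the child of $s$. Since $|R|\ge2$ and $n_B\ge3$, some terminal differs from both $s$ and $t$.

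Give each vertex $v\ne s$ an *anchor* $a(v)$ and a *sign* $\sigma(v)$. Start with $a(t)=s$ and $\sigma(t)=+$. Going down the tree, for $v\neq s,t$ with parent $p$, set

$$
(a(v),\sigma(v))=
\begin{cases}
(a(p),\ \sigma(p)) & \text{if } \mathrm{low}(v) \text{ is above } a(p),\\
(p,\ -\sigma(p)) & \text{otherwise.}
\end{cases}
$$

In the second case we say that $v$ *turns*. By construction, $a(v)$ is above $v$, all vertices of $[v,a(v))$ have the same anchor and sign, and for $v\ne t$ the highest of them turns. Every child of $t$ turns, so $t$ is the only vertex with anchor $s$.

Now arrange the vertices recursively, starting from $s$. To list $T_v$, first list the subtrees of the children of sign $-$, then $v$, and then the subtrees of the children of sign $+$. Thus, for every $c\neq s$,

$$
\text{all of } T_c \text{ lies on side } \sigma(c) \text{ of } p(c). \tag{$*$}
$$

**Lemma 3.** *The arrangement is an $st$-order. Moreover, let $v\ne s,t$, and put $a=a(v)$ and $b=a(a(v))$. Then:*

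1. *every ancestor adjacent to $v$ lies in $(v,b]$;*
2. *the vertices of $[a,b)$ have anchor $b$ and sign $-\sigma(v)$;*
3. *the vertices of $(v,a]$ lie on side $-\sigma(v)$ of $v$, and those of $(a,b]$ lie on side $\sigma(v)$.*

*Proof.* Let $c$ be the child of $a$ in $[v,a)$. Since $c$ turns, $\mathrm{low}(c)$ is not above $b$. Hence neither is $\mathrm{low}(v)$, which gives (1). Also $\sigma(a)=-\sigma(c)=-\sigma(v)$, which gives (2). Applying $(*)$ to the vertices of $[v,a)$ and of $[a,b)$ gives (3).

The vertex $t$ has sign $+$ and its children have sign $-$, so $s$ is first and $t$ is last. A vertex $v\ne s,t$ has the neighbour $p(v)$ on side $-\sigma(v)$. For the other side, note that $\mathrm{low}(v)$ is above $a$. This follows from Proposition 1 if $v$ turns, and from the definition otherwise. So $\mathrm{low}(v)$ belongs to $(a,b]$ and lies on side $\sigma(v)$ of $v$. If it is adjacent to $v$, we are done. If not, some child $d$ of $v$ has $\mathrm{low}(d)=\mathrm{low}(v)$. This child does not turn, so it lies on side $\sigma(v)$ of $v$. ∎

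#### 2.2.2 The algorithm – phase 2: covering the terminals

We grow a family of vertex-disjoint monotone paths, which is initially empty. Let $v$ be a vertex on no path. A neighbour $w$ of $v$ is *available* to $v$ if $w$ is on a path and has no path neighbour on the side where $v$ lies. In that case $v$ can *join* $w$: adding $v$ and the edge $vw$ to the path keeps it monotone.

Process the vertices $v\ne s,t$ in postorder, as follows.

1. If some neighbour is available to $v$, then $v$ joins one, preferring a neighbour on side $\sigma(v)$ of $v$.
2. Otherwise, if $v$ is a terminal, *mark* $v$ and start a new path consisting of $v$ alone.
3. Otherwise, do nothing.

Let $I$ be the set of marked vertices. Then $I\subseteq R$, and there are exactly $|I|$ paths. They avoid $s$ and $t$ and cover the nonempty set $R\setminus\{s,t\}$.

#### 2.2.3 The algorithm – phase 3: completing the subgraph

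1. Take the paths one at a time. Choose an edge from the right end of the path to a neighbour $y$ on its right. If $y\ne t$ and $y$ is on no path, append $y$ to the path and repeat. Otherwise call this edge the *exit* of the path and go on to the next path.
2. For each $v\ne s$, select one edge to a neighbour on its left. For $t$ select $st$. For a vertex that has a predecessor on its path, select that path edge. For any other vertex the choice is arbitrary.

All these edges exist because we have an $st$-order. The output $H_B$ consists of the exits and the selected edges.

#### 2.2.4 Analysis and approximation guarantee

**Lemma 4.** *$H_B$ is a connected spanning subgraph of $B$ with at most $n_B-1+|I|$ edges, and $R$ lies in one 2-connected subgraph of $H_B$.*

*Proof.* There are $n_B-1$ selected edges and $|I|$ exits. From any vertex, selected edges lead leftwards to $s$, so $H_B$ is connected and spanning. From any vertex of a path, path edges and exits lead rightwards to $t$.

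Let $K$ be the union of all monotone $s$–$t$ paths in $H_B$. It contains the edge $st$ and all terminals, so it has at least three vertices. Delete any vertex $z$ of $K$. Every vertex of $K$ to the left of $z$ still reaches $s$, and every vertex to the right still reaches $t$. If $s$ and $t$ both remain, they are adjacent. Hence $K-z$ is connected. ∎

It remains to show that $I$ is independent. Call a vertex $v$ *good* if in phase 2 it is marked, or it joins a vertex on side $\sigma(v)$ of $v$. By Proposition 1, the neighbours of a vertex that are processed after it are ancestors of it, and they are processed from the bottom up.

**Lemma 5.** *If $v$ is good, then no vertex of $(v,a(v)]$ is marked.*

*Proof.* We use induction on the depth of $v$. Let $p=p(v)$. If $p=t$, then $a(v)=t$, and $t$ is not marked. Assume that $p\ne t$.

Just after it is processed, $v$ is on a path and has no path neighbour on side $-\sigma(v)$, where $p$ lies. The next neighbour of $v$ to be processed is $p$. So $v$ is still available to $p$ at that time, and $p$ is not marked. If $v$ turns, then $a(v)=p$ and we are done. Otherwise $a(p)=a(v)$, and $v$ lies on side $\sigma(v)=\sigma(p)$ of $p$. The preference rule then makes $p$ good, and induction applies to $p$. ∎

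**Lemma 6.** *The set $I$ is independent.*

*Proof.* Suppose that a marked vertex $v$ is adjacent to a marked ancestor $u$. Put $a=a(v)$ and $b=a(a(v))$. By Lemma 3(1) and Lemma 5, we have $u\in(a,b]$. By Lemma 3(3), $u$ lies on side $\sigma(v)$ of $v$.

Since $u$ was marked, $v$ was not available to it. But $v$ started its path alone, so some vertex $x$ on side $\sigma(v)$ of $v$ joined $v$ before $u$ was processed. Thus $x\in(v,u)$, and Lemma 3(3) gives $x\in(a,u)$. By Lemma 3(2), $a(x)=b$ and $\sigma(x)=-\sigma(v)$. So $v$ lies on side $\sigma(x)$ of $x$, which means that $x$ is good. The marked vertex $u\in(x,a(x)]$ now contradicts Lemma 5. ∎

**Theorem 1.** *For unweighted {1,2}-VC on simple graphs, the algorithm finds in linear time a solution with at most $\frac32\,\mathrm{opt}$ edges, whenever a solution exists.*

*Proof.* By Lemmas 1(2) and 4, the union of the subgraphs $H_B$ is a solution. Let $F$ be an optimal solution. In a block without terminals, $H_B$ is a spanning tree, so $|E(H_B)|\le|E(F_B)|$. In any other block, Lemmas 2, 4 and 6 give

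$$
|E(H_B)|\le n_B-1+|I|\le\tfrac32\,|E(F_B)|.
$$

The blocks partition the edges, so summing over them proves the guarantee.

The blocks and their terminals are found in linear time. Within a block, phase 1 is a DFS followed by two tree traversals. Each of phases 2 and 3 scans every adjacency list at most twice. Availability is tested in constant time by storing, for each vertex, its position, whether it is on a path, and its path neighbours. The total time is therefore linear. ∎

### 2.3 Algorithm for {1,2}-EC

**Theorem 2.** *For unweighted {1,2}-EC on simple graphs, the same algorithm finds in linear time a solution with at most $\frac32\,\mathrm{opt}$ edges, whenever a solution exists.*

*Proof.* Lemmas 1 and 2 cover both problems, and Lemmas 3–6 depend only on a block and its terminals. The proof of Theorem 1 therefore applies unchanged. ∎

## 3 Conclusions

The factor 3/2 for unweighted {1,2}-connected networks follows from two facts. In an $st$-order, $k\ge1$ disjoint monotone paths covering the terminals can be completed to a solution with at most $k$ edges more than a spanning tree. In the order of phase 1, a greedy pass finds such paths together with $k$ independent terminals. The factor and the running time are those of [12]; the gain is in the proof.
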